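# Two-sample Precision Matrices Test without Sparsity: Minimax Separation in Every $(s_0,p)$-Norm

Claude

*Autonomous unpublished manuscript*

Adaptive tests for the equality of two Gaussian precision matrices measure the difference in $(s_0,p)$-norms and assume sparse rows. We determine what any test can achieve without sparsity. Let the dimension be $d$, let the two sample sizes be comparable with sum $N$, let $d/N$ converge in $[0,\infty]$, and let the eigenvalues lie in a known fixed interval. We find the minimax separation for all $s_0$ and $p$, up to a factor $N^{o(1)}$. The entrywise rate $N^{-1/2+o(1)}$ is attainable if and only if $\lim d/N\le1$. When the limit is finite and exceeds one, there is an explicit critical exponent $p^*\in(2,\infty)$, and all norms with $p\ge p^*$ share one slower rate. When $d\ge N^{1+\delta}$, the separation is found up to constants, and the sum-of-squares test for covariance matrices is optimal in every $(s_0,p)$-norm, including the maximum norm.

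## 1 Introduction

A change between two Gaussian graphical models is commonly described by the difference $\Delta=\Omega_1-\Omega_2$ of their precision matrices. Whether there is any change is decided by testing
$$H_0:\ \Omega_1=\Omega_2. \tag{1.1}$$
Xia, Cai and Cai [19] gave a maximum-type test of (1.1). Zhang, He, Zhou and Zhang [20] combined the $(s_0,p)$-norms of [21] over several $p$ to cover both sparse and dense alternatives. Read in terms of $\Delta$, their Theorem 4.3 asks for a signal of order $s_0(\log d/N)^{1/2}$, where $N=n_1+n_2$. It requires the rows of both precision matrices to be sparse. We ask how far this guarantee can be improved: when can sparsity be removed, and what is then the right dependence on $s_0$ and $p$?

For covariance matrices, sparsity of the two matrices is not needed. Differences of order $(\log d/N)^{1/2}$ in one entry are detectable [2], as are differences of order $(d/N)^{1/2}$ in Frobenius norm [3, 12]. For precision matrices, Kim, Liu and Kolar [9] allow dense networks whose difference is sparse. Gao and Wang [6] compare two dense regression vectors in dimension below $n_1+n_2$.

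More is known about estimation. Ren et al. [17] showed how the rate for one entry depends on row sparsity. Verzelen and Gassiat [18] showed that explained variance cannot be estimated consistently under an unknown covariance when $d$ is polynomially larger than the sample size. Consistent estimators of related functionals for $d\asymp N$ appear in [7, 10]. The closest result is that of Lu [13], who found the minimax rate for one linear functional in a dense regression whose aspect ratio is a constant above one. Its exponent is a harmonic measure. The function $\omega$ below is the same one, and the use of the two-constants theorem to obtain it is due to [13].

Lower bounds for estimation do not carry over to (1.1), because a test may reject on any evidence that the two laws differ. The whole discrepancy has to be hidden, and for $(s_0,p)$-norms it has to affect many entries at once. We construct such pairs and prove that they are least favorable. The table shows the main cases of the resulting separation.

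| Dimension | Range | Minimax separation |
|---|---|---|
| $d/N\to\gamma\le1$ | $s_0\le d$ | $s_0^{1/p}N^{-1/2+o(1)}$ |
| $d/N\to\gamma\in(1,\infty)$ | $s_0\le d$ | $s_0^{(1/p-1/p^*)_+}N^{-\omega/2+o(1)}$, with $p^*=2/(1-\omega)$ |
| $d\ge N^{1+\delta}$ | $p\ge2$ | $\asymp\min(s_0,d/N)^{1/p}$ |

Section 2 sets up the problem. Section 3 describes the least favorable pairs and a matching test. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Background

### 2.1 Notation

For $1\le p\le\infty$, $\|v\|_{(s_0,p)}$ is the $\ell_p$-norm of the $s_0$ entries of $v$ that are largest in absolute value. The vector $\mathrm{trivec}(A)$ lists the entries of $A$ below the diagonal. We write $\|A\|$, $\|A\|_F$ and $|A|_p$ for the operator, Frobenius and entrywise $\ell_p$-norms. Total variation distance is $\mathrm{TV}$, and $(n)_l=n(n-1)\cdots(n-l+1)$. Positive constants $c,C$ may change between lines and never depend on $N,d,s_0$ or $p$.

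### 2.2 General Setup

We observe independent vectors $x_1,\dots,x_N\in\mathbb R^d$ with $d\ge2$. The first $n_1$ have law $\mathcal N(0,\Sigma_1)$ and the other $n_2$ have law $\mathcal N(0,\Sigma_2)$. Unknown means would cost one observation per sample and change no result. Put
$$\Omega_g=\Sigma_g^{-1},\qquad D=\Sigma_2-\Sigma_1,\qquad \gamma_N=d/N.$$
Fix $\kappa>1$, and let $\mathcal U=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$ and $a=1-1/\kappa$.

Fix $\alpha\in(0,1)$ and let $1\le s_0\le d(d-1)/2$. Consider testing (1.1) against
$$\|\mathrm{trivec}(\Delta)\|_{(s_0,p)}\ge\rho,$$
with $\Sigma_1,\Sigma_2\in\mathcal U$ under both hypotheses. The minimax separation $\rho^*(s_0,p)$ is the infimum of those $\rho$ for which some test has maximal type I error plus maximal type II error at most $\alpha$.

For $R>1$, let $\mathfrak u$ be the harmonic function on $\{|z|<R\}\setminus[0,a]$ with boundary values $0$ on the segment and $1$ on the circle. The Schwarz–Christoffel formula and symmetry under inversion in the circle give
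$$\omega(a,R):=\mathfrak u(1)=\frac{\int_a^1\{x(x-a)(R^2-ax)\}^{-1/2}dx}{\int_a^R\{x(x-a)(R^2-ax)\}^{-1/2}dx}. \tag{2.1}$$
This is continuous in $(a,R)$. It tends to $1$ as $R\downarrow1$ and to $0$ as $R\to\infty$.

## 3 Methodology

### 3.1 The least favorable pairs

We first choose the pattern of changed edges. Take an integer $1\le t\le d(d-1)/2$ and a number $1\le M\le d/2$. Let $m/2$ be the largest power of two not exceeding $\min(t,M)$. Let $r$ be the largest power of two not exceeding $\min(2t/m,m/2)$. Then
$$\tfrac18(M/d)^2\,t\le mr/2\le t,\qquad m>\min(t,M),\qquad r=1\ \text{ unless }\ m>M. \tag{3.1}$$
Let $Q$ be block diagonal of order $m/2$, each block being an $r\times r$ Hadamard matrix divided by $\sqrt r$. With $S$ a uniform random permutation matrix, put
$$P=\begin{pmatrix}0&QS\\(QS)^\top&0\end{pmatrix}.$$
Then $P^2=I$, and $P$ has $mr/2$ entries of modulus $r^{-1/2}$ below the diagonal. If $P'$ is an independent copy, every product of an odd number of factors $P,P'$ has trace zero. Also $\mathrm{tr}(PP')=2\chi$, where $\chi$ counts the fixed points of a uniform permutation. Since $\mathbb E\binom\chi j\le1/j!$,
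$$\mathbb Ee^{x\chi}\le\exp(e^x-1),\qquad x\ge0. \tag{3.2}$$

Next we hide this pattern. Fix $a'\in(0,a)$, and fix $\beta>0$ with $1-a'-3\beta\ge(1+3\beta)/\kappa$. Let $A$ be an $L\times L$ diagonal matrix with entries in $[0,a']$, and let $u,v\in\mathbb R^L$ have length at most one. Suppose $\gamma_N\le M\le d/(2L+2)$. For $0<\theta\le\beta^2$, set
$$\eta^2=\theta\min(1,\gamma_N/m),\qquad A_1=I_m\otimes A,\qquad A_2=A_1+\eta P\otimes vv^\top.$$
An observation in sample $g$ is built from three blocks:

- a block $y\sim\mathcal N(0,I_m)$;
- a block $\xi$ with conditional law $\mathcal N(\beta\,y\otimes u,\ I_{mL}-A_g)$;
- $d-m(L+1)$ further independent standard normal coordinates.

The last $d-m$ coordinates are rotated by a Haar orthogonal matrix, common to all $N$ observations. Finally, everything is divided by $\sqrt{1+3\beta}$. Let $\mathbb P_1$ be the law of the data, averaged over $P$ and the rotation. Define $\mathbb P_0$ in the same way with $A_1$ in both samples, so that (1.1) holds.

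Before rotation and scaling, each covariance matrix is within $3\beta$ of $I\oplus(I-A_1)\oplus I$ in operator norm. Hence $\Sigma_1,\Sigma_2\in\mathcal U$. The leading $m\times m$ block of $\Omega_g$ is
$$(1+3\beta)\{I+\beta^2(I\otimes u)^\top(I-A_g)^{-1}(I\otimes u)\}.$$
Put $h=u^\top(I-A)^{-1}v$ and $h'=v^\top(I-A)^{-1}v$. The Sherman–Morrison formula on the two eigenspaces of $P$ shows that the leading block of $-\Delta$ is
$$\frac{(1+3\beta)\beta^2\eta h^2}{1-\eta^2h'^2}\,(P+\eta h'I).$$
By (3.1), $\eta^2/r\ge(\theta/2)\min(1,\gamma_N/t)$. So every pair used in $\mathbb P_1$ satisfies, for all $s_0\ge t$ and all $p$,
$$\|\mathrm{trivec}(\Delta)\|_{(s_0,p)}\ge c\sqrt\theta\,(M/d)^2\,h^2\,t^{1/p}\min(1,\gamma_N/t)^{1/2}. \tag{3.3}$$

### 3.2 A combined test

Let $I_g$ be the index set of sample $g$. The zero-mean form of the statistic of Li and Chen [12] is
$$\widehat F=\sum_{g=1}^2\frac1{(n_g)_2}\sum_{k\ne k'\in I_g}(x_k^\top x_{k'})^2-\frac2{n_1n_2}\sum_{k\in I_1,\,k'\in I_2}(x_k^\top x_{k'})^2 .$$
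Define $T^F_\lambda=1\{\widehat F>\lambda\gamma_N\}$.

The second component compares slightly different poolings of the two samples. For $w\in(0,1)$ let $B_w=I-(1-w)\Sigma_1-w\Sigma_2$. As in [10], we estimate matrix powers by U-statistics:
$$\widehat B_{w,l}=\sum_{k_1,\dots,k_l\ \mathrm{distinct}}\pi_w(k)\prod_{j=1}^l(I-x_{k_j}x_{k_j}^\top),\qquad \pi_w(k)=\frac{(1-w)^{l_1}w^{l_2}}{(n_1)_{l_1}(n_2)_{l_2}}.$$
Here $l_g$ counts the indices in $I_g$. Put $\zeta=1/\log N$, $w_0=n_2/N$ and $w_\pm=w_0\pm\zeta$. Given $R>1$ and $\epsilon>0$, the test $T_{R,\epsilon}$ rejects if $T^F_{\log N}=1$ or if
$$\max_{\pm}\ \max_{1\le l\le\log^2N}R^{-l}\,|\widehat B_{w_\pm,l}-\widehat B_{w_0,l}|_\infty>2N^{-1/2+\epsilon}. \tag{3.4}$$
Neither test depends on $s_0$ or $p$.

## 4 Theoretical properties

### 4.1 Assumptions

**(A)** $N\to\infty$, $n_1\asymp n_2$, and $\gamma_N\to\gamma\in[0,\infty]$.

**(B)** $\Sigma_1,\Sigma_2\in\mathcal U$, with $\kappa>1$ fixed.

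Up to a known scale, (B) is the eigenvalue condition of [20]. No sparsity is assumed for $\Omega_1$, $\Omega_2$ or $\Delta$.

### 4.2 Theoretical analysis

Set $\omega=1$ if $\gamma\le1$, $\omega=\omega(a,\sqrt\gamma)$ if $1<\gamma<\infty$, and $\omega=0$ if $\gamma=\infty$. Define
$$\phi(t)=\min\Big(1,\frac d{Nt}\Big)^{1/2}\min\Big(1,\frac td\Big)^{\omega/2},\qquad \psi(s_0,p)=\max_{t=1,\dots,s_0}t^{1/p}\phi(t).$$
The proofs show that, up to $N^{o(1)}$, $\phi(t)$ is the largest size that the $t$-th largest entry of an undetectable difference can have. Our main result is the lower bound.

**Theorem 4.1.** Suppose (A) and (B) hold, and let $\varepsilon>0$. For all large $N$ and all $s_0,p$,
$$\rho^*(s_0,p)\ge N^{-\varepsilon}\psi(s_0,p).$$

A single test matches it in all the norms.

**Theorem 4.2.** Suppose (A) and (B) hold, and let $\varepsilon>0$. There is a test whose maximal type I error tends to zero and whose power tends to one uniformly over the pairs satisfying
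$$\|\mathrm{trivec}(\Delta)\|_{(s_0,p)}\ge N^{\varepsilon}\psi(s_0,p)\quad\text{for some }(s_0,p).$$
For $\gamma<\infty$ one may take $T_{R,\epsilon}$, with $R,\epsilon$ depending only on $\gamma,\kappa,\varepsilon$. For $\gamma=\infty$ one may take $T^F_{\log N}$.

Evaluating $\psi$ gives the following.

**Corollary 4.1.** Under (A) and (B), $\rho^*(s_0,p)=N^{o(1)}\psi(s_0,p)$ uniformly in $s_0$ and $p$. In particular, for $s_0\le d$:

**(a)** if $\gamma\le1$, then $\rho^*(s_0,p)=s_0^{1/p}N^{-1/2+o(1)}$;

**(b)** if $1<\gamma<\infty$, then $\rho^*(s_0,p)=s_0^{(1/p-1/p^*)_+}N^{-\omega/2+o(1)}$, where $p^*=2/(1-\omega)$.

For $p\ge p^*$, part (b) holds for all $s_0$.

By (a), at a cost of $N^{o(1)}$, the sparsity assumption of [20] can be dropped and their factor $s_0$ replaced by $s_0^{1/p}$. This holds up to $d=n_1+n_2$, even when both sample covariance matrices are singular.

By (b), no test keeps the guarantee of [20] beyond that point, already for $s_0=1$. Moreover, a test that is optimal for the full $\ell_{p^*}$-norm is optimal for every $s_0$ and every $p\ge p^*$. For example, $\kappa=4$ and $\gamma=2$ give $\omega\approx0.63$ and $p^*\approx5.4$.

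**Remark 4.1.** For $1<\gamma<\infty$, the remaining conditions on the matrices in [20] do not help. In the proof of Theorem 4.1, the off-diagonal entries in the leading block of $\Omega_g$ are $O(\eta)=O(N^{-c})$. By concentration on the sphere, all other off-diagonal entries are $O\{(\log d/d)^{1/2}\}$ with probability tending to one over the rotation. On this event Assumptions (B) and (C) of [20] hold, and their set $A_\tau$ is empty. Conditioning on it changes total variation by $o(1)$.

In higher dimension we obtain the rate up to constants.

**Theorem 4.3.** Suppose (A) and (B) hold and $d\ge N^{1+\delta}$ for a fixed $\delta>0$. Uniformly in $s_0$ and $p$,
$$\rho^*(s_0,p)\asymp\psi(s_0,p)\asymp\begin{cases}\min(s_0,d/N)^{1/p},&p\ge2,\\ s_0^{1/p}\min\{1,d/(Ns_0)\}^{1/2},&p\le2.\end{cases}$$
The rate is attained by $T^F_\lambda$ for a sufficiently large constant $\lambda$.

In this regime, of order $d/N$ entries of the precision matrix can each change by a constant and escape reliable detection. In contrast, for $d$ polynomial in $N$, one covariance entry changing by $C(\log d/N)^{1/2}$ is detected [2]. This quantifies the observation in [20] that the two testing problems can differ although their null hypotheses coincide.

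## 5 Discussion

Without sparsity, the value of adapting over $p$ depends on the ratio of the dimension to the pooled sample size. As that ratio grows from one to infinity, the critical exponent moves from $\infty$ to $2$.

Outside Theorem 4.3, our bounds identify the power of $N$ but not the smaller factors. The statistic (3.4) serves to show that the lower bound is sharp, and its direct evaluation takes $N^{O(\log^2N)}$ operations. We have not treated very unequal sample sizes, non-Gaussian data or intermediate row sparsity.

# APPENDIX

## A Technical lemmas

The lemmas are proved in Appendix C. The first two are the sources of the exponent $\omega$.

**Lemma A.1.** Let $0<\omega'<\omega(a,R)$. There is a compact set $\Gamma$ disjoint from $[0,a]$ such that, for every vector-valued $f$ holomorphic on $\mathbb C\setminus[0,a]$ and every $b\ge1$,
$$\|f(1)\|_{b/(1-\omega')}\le\sup_{|z|=R}\|f(z)\|_\infty^{\omega'}\ \sup_{z\in\Gamma}\|f(z)\|_b^{1-\omega'}.$$

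**Lemma A.2.** In Section 3.1, $A,u,v$ can be chosen in either of the following ways.

**(a)** For fixed $R>1$ and any $q\in(0,1]$: $L\le C\log(e/q)$, $|u^\top A^lv|\le qR^l$ for all $l\ge0$, and $h\ge cq^{\omega(a',R)}$.

**(b)** For fixed $l_0\ge1$: $L=l_0+1$, $u^\top A^lv=0$ for $l<l_0$, and $h\ge c$.

The next two lemmas turn a comparison of Wishart mixtures into an integral over the unitary group. For $d_0\ge N$, let $U$ be Haar distributed on $U(d_0)$, and let $\tau$ be the leading $N\times N$ block of $UU^\top$. Then $\tau$ lies in the set $\mathcal D$ of complex symmetric $N\times N$ matrices of operator norm at most one. Its law is invariant under multiplication by unit complex numbers.

Put $\nu=(d_0+1)/2$. Let $W_0$ be a standard real $N\times N$ Wishart matrix with $d_0+1$ degrees of freedom. For real symmetric $0\preceq\sigma\prec I$, write $T_\sigma=\sigma(I-\sigma)^{-1}$.

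**Lemma A.3.** If $F$ is holomorphic near $\mathcal D$, there is a function $f$ with $\mathbb E|f(W_0)|^2\le\mathbb E|F(\tau)|^2$ such that
$$\mathbb E\big[f(W_0)e^{-\mathrm{tr}(T_\sigma W_0)/2}\big]=\det(I-\sigma)^\nu F(\sigma)\qquad\text{for all }0\preceq\sigma\prec I.$$

**Lemma A.4.** For positive integers $k,l$ with $kl<d_0$,
$$\big(\mathbb E\|\tau^l\|^{2k}\big)^{1/k}\le e^2\,\frac{N+k}k\Big(\frac{N+2kl}{d_0-kl}\Big)^l. \tag{A.1}$$
For $x>0$, each of the events $\{\|\tau\|>C\sqrt{N/d_0}+x\}$ and $\{\|\tau\|_F>CN/\sqrt{d_0}+x\}$ has probability at most $e^{-cd_0x^2}$.

The following lemma is the main step of the lower bounds.

**Lemma A.5.** In Section 3.1, suppose that $d_0:=d-m(L+1)-1\ge\max(N,d/2)$. With $\tau$ and $\chi$ independent, put
$$H(\sigma)=\sum_{l\ge0}(u^\top A^lv)\,\sigma^{l+1},\qquad \Upsilon=N\eta^2\|H(\tau)\|^4(\chi+m\eta^2).$$
There are $c,C$ depending only on $a'$ and $\beta$ such that, for $\theta\le c$,
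$$4\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le e^{C\theta^2}\big(\mathbb Ee^{C\Upsilon}\big)^{1/2}-1,\qquad\text{and}\qquad \Upsilon\le C\theta d\,\|\tau\|^2.$$

The last two lemmas concern the tests.

**Lemma A.6.** Assume (A) and (B), and let $\lambda\ge1$. The test $T^F_\lambda$ errs with probability at most $C/\lambda$ whenever $D=0$ or $\|D\|_F^2\ge2\lambda\gamma_N$.

**Lemma A.7.** Assume (A) and (B), with $\gamma<\infty$. Fix $R>\max(1,\sqrt\gamma)$ and $\epsilon>0$. Uniformly over pairs with $\|D\|_F^2\le2\gamma_N\log N$, with probability tending to one,
$$|\widehat B_{w,l}-B_w^l|_\infty\le R^lN^{-1/2+\epsilon}\qquad\text{for all }l\le\log^2N,\ w\in\{w_0,w_\pm\}.$$

## B Proof of Theorems

For the lower bounds, let $t$ attain the maximum defining $\psi(s_0,p)$. All estimates are uniform in $t$. We use the fact that the two maximal errors of any test sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$.

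### B.1 Proof of Theorem 4.1

Fix $0<\epsilon<\min(1,\varepsilon/5)$ and put $\theta=N^{-\epsilon}$.

**Step (i): $\gamma\le1$.** Here no hiding is needed. Take $P$ from Section 3.1 with $M=d/2$. Let $\eta^2=\theta/N$ and fix $b\in(1/\kappa,1)$. Let $\Sigma_1=bI$, and compare $\Sigma_2=bI$ with $\Sigma_2=b\{I+\eta(P\oplus0)\}$. The second moment of the averaged likelihood ratio is
$$\mathbb E\det(I-\eta^2PP')^{-n_2/2}\le\mathbb E\exp\{\tfrac{n_2}2(2\eta^2\chi+m\eta^4)\}\le\mathbb Ee^{\theta\chi+\theta^2\gamma_N},$$
which tends to one by (3.2).

Since $(I+\eta P)^{-1}=(I-\eta P)/(1-\eta^2)$, the vector $\mathrm{trivec}(\Delta)$ has $mr/2\ge t/32$ entries of modulus at least $\eta/\sqrt r$. By (3.1), $r\le\max(1,4t/d)$, so $\eta/\sqrt r\ge\sqrt\theta\,\phi(t)/2$. This proves the claim.

**Step (ii): $\gamma>1$, indistinguishability.** Along a subsequence with $d>N^2$, the claim follows from Theorem 4.3, whose proof is independent of this one. So assume $d\le N^2$.

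Choose $a'<a$ and $1<R<R_1<\sqrt\gamma$ with $\omega(a',R)\le\omega+\epsilon$. Use Section 3.1 and Lemma A.2(a) with
$$M=dN^{-\epsilon},\qquad q^4=\max(1,m/\gamma_N)/d.$$
Then $N^{-1/2}\le q\le1$, $L=O(\log N)$, $d_0/d\to1$ and $N\eta^2q^4=\theta/\gamma_N$.

Take $k=\lceil d/\log^3N\rceil$. For $l\le\log^2N$ we have $kl=o(d)$, so the right side of (A.1) is at most $CR_1^{-2l}\log^3N$. By Markov's inequality and a union bound, the event
$$\mathcal E=\{\|\tau^l\|\le R_1^{-l}\log^2N\ \text{ for all }1\le l\le\log^2N\}$$
has probability at least $1-e^{-k}$. On $\mathcal E$,
$$\|H(\tau)\|\le q\log^2N\sum_{l\ge0}(R/R_1)^l+\sum_{l>\log^2N-1}a'^{\,l}\le Cq\log^2N.$$
Since $m\eta^2\le\theta\gamma_N$, this gives $\Upsilon\le C\theta(\log N)^8(\chi+1)$ on $\mathcal E$. Off $\mathcal E$ we use $\Upsilon\le C\theta d$. By (3.2),
$$\mathbb Ee^{C\Upsilon}\le1+o(1)+e^{C\theta d-k}\to1.$$
Lemma A.5 now gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.

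**Step (iii): $\gamma>1$, separation.** We have $h^2\ge cq^{2\omega+2\epsilon}\ge cN^{-\epsilon}q^{2\omega}$. If $\gamma<\infty$, then $q^4\ge cm/d\ge cN^{-\epsilon}\min(1,t/d)$. If $\gamma=\infty$, then $\omega=0$. In both cases
$$h^2\ge cN^{-2\epsilon}\min(1,t/d)^{\omega/2}.$$
By (3.3), the separation is at least $cN^{-5\epsilon}t^{1/p}\phi(t)$, which exceeds $N^{-\varepsilon}\psi(s_0,p)$ for large $N$. ∎

### B.2 Proof of Theorem 4.2

Put $\epsilon=\varepsilon/5$. Lemmas A.6 and A.7 control the type I error, since $B_w$ does not depend on $w$ under $H_0$. By Lemma A.6, it remains to treat alternatives with $\|D\|_F^2\le2\gamma_N\log N$.

Let $\Delta_{(t)}$ be the $t$-th largest modulus in $\mathrm{trivec}(\Delta)$. Since $\Delta=\Omega_1D\Omega_2$,
$$\Delta_{(t)}\le C\min\{1,(\gamma_N\log N)/t\}^{1/2}. \tag{B.1}$$
No alternative in the theorem can satisfy
$$\Delta_{(t)}\le N^{4\epsilon}\phi(t)\quad\text{for all }t. \tag{B.2}$$
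Indeed, $\phi(t)\le t^{-1/p}\psi(s_0,p)$ for $t\le s_0$, so (B.2) bounds the norm by $N^{4\epsilon}(1+\log s_0)\psi(s_0,p)$. When $\gamma<\infty$, this is less than $N^\varepsilon\psi(s_0,p)$. The case $\gamma=\infty$ does not need (B.2): inequality (B.5) below bounds the norm by $C\sqrt{\log N}\,\psi(s_0,p)$, so no alternative remains to be treated.

Assume now $\gamma<\infty$. Choose $R'>R>\max(1,\sqrt\gamma)$ and $\omega'>0$ with $\omega-\epsilon\le\omega'<\omega(a,R')$. It suffices to show that (B.2) holds whenever the test accepts and the event of Lemma A.7 occurs.

**Step (i).** In that case
$$|B_{w_\pm}^l-B_{w_0}^l|_\infty\le4R^lN^{-1/2+\epsilon}$$
for $l\le\log^2N$. The same holds for larger $l$, because $0\preceq B_w\preceq aI$. Put $\mathsf R_w(z)=(z-B_w)^{-1}$ and $\Phi_\pm=\mathsf R_{w_\pm}-\mathsf R_{w_0}$. Summing the Neumann series gives $|\Phi_\pm(z)|_\infty\le CN^{-1/2+\epsilon}$ on $|z|=R'$.

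For $w\in[0,1]$, the resolvent identity gives
$$\mathsf R_w-\mathsf R_{w_0}=-(w-w_0)\mathsf R_{w_0}D\mathsf R_{w_0}+(w-w_0)^2\,\mathsf R_{w_0}D\mathsf R_wD\mathsf R_{w_0}. \tag{B.3}$$
The resolvents are bounded on the set $\Gamma$ of Lemma A.1, taken for $R'$ and $\omega'$. On $\Gamma$ we therefore have
$$\|\Phi_+\|_F\le C\|D\|_F,\qquad \|\mathrm{diag}(\Phi_++\Phi_-)\|_1\le C\|D\|_F^2.$$
Put $p'=2/(1-\omega')$. Lemma A.1, with $b=2$ and with $b=1$, yields
$$|\Phi_+(1)|_{p'}+\|\mathrm{diag}\{\Phi_+(1)+\Phi_-(1)\}\|_{p'/2}\le C(\log N)\,N^{\epsilon-\omega'/2}\gamma_N^{1/p'}. \tag{B.4}$$

**Step (ii).** Let $b_i$ be the length of column $i$ of $D\mathsf R_{w_0}(1)$. We have $I\preceq\mathsf R_w(1)\preceq\kappa I$, so (B.3) gives
$$\{\Phi_+(1)+\Phi_-(1)\}_{ii}\ge2\zeta^2b_i^2.$$
Also $\Delta=\mathsf R_0(1)-\mathsf R_1(1)$. Using (B.3) at $w=0,1,w_+$ gives
$$|\Delta_{ij}|\le\zeta^{-1}|\Phi_+(1)_{ij}|+2\kappa b_ib_j.$$
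The array $(b_ib_j)$ has $\ell_{p'}$-norm $\|(b_i^2)\|_{p'/2}$. Hence (B.4) implies $|\Delta|_{p'}\le N^{2\epsilon-\omega'/2}\gamma_N^{1/p'}$ for large $N$, and so
$$\Delta_{(t)}\le t^{-1/p'}|\Delta|_{p'}\le N^{2\epsilon}(\gamma_N/t)^{1/2}(t/d)^{\omega'/2}.$$
As $\gamma_N$ is bounded, this gives (B.2) for $t\le d$. For $t>d$, (B.2) follows from (B.1). ∎

### B.3 Proof of Theorem 4.3

**Step (i): upper bound.** Let $\gamma=\infty$, $\lambda\ge1$ and $\|D\|_F^2\le2\lambda\gamma_N$. Then $|\Delta|_\infty\le\kappa$ and $\|\Delta\|_F^2\le C\lambda\gamma_N$. By Hölder's inequality, the $(s_0,p)$-norm is at most

- $\kappa s_0^{1/p}$ for all $p$;
- $Cs_0^{1/p-1/2}(\lambda\gamma_N)^{1/2}$ for $p\le2$;
- $C\sqrt\lambda\,\gamma_N^{1/p}$ for $p\ge2$.

Comparing with $t=s_0$ and $t=\min(s_0,\lfloor\gamma_N\rfloor)$ in the definition of $\psi$ gives
$$\|\mathrm{trivec}(\Delta)\|_{(s_0,p)}\le C\sqrt\lambda\,\psi(s_0,p). \tag{B.5}$$
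Lemma A.6 with a large constant $\lambda$ proves the upper bound.

**Step (ii): lower bound.** Since $\gamma_N\ge d^{\delta/(1+\delta)}$, we can fix $l_0$ with $d\gamma_N^{-l_0}\to0$. Use Section 3.1 and Lemma A.2(b), with $a'=a/2$, $M=d/(8L+8)$ and a small constant $\theta$. Then $\|H(\tau)\|\le C\|\tau\|^{l_0}$.

If $\|\tau\|\le\gamma_N^{-1/4}$, then $\Upsilon\le Cd\gamma_N^{-l_0}(\chi+1)$. For $x\ge\gamma_N^{-1/4}$, Lemma A.4 gives $\mathbb P(\|\tau\|>x)\le e^{-cdx^2}$. So for small $\theta$,
$$\mathbb E\big[e^{C\theta d\|\tau\|^2};\ \|\tau\|>\gamma_N^{-1/4}\big]\le C\exp(-cd\gamma_N^{-1/2}/2)\to0.$$
By (3.2) and Lemma A.5, $4\,\mathrm{TV}^2\le e^{C\theta^2}-1+o(1)$. Choose $\theta$ so that eventually $\mathrm{TV}<1-\alpha$. Then (3.3) gives $\rho^*\ge c\psi$. ∎

## C Proof of Lemmas

### C.1 Some useful facts

We use three published results.

**(F1)** (Hua's Cauchy formula [8].) If $F$ is holomorphic near the closed unit ball of complex symmetric $d_0\times d_0$ matrices, and $\sigma$ is in the open ball, then
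$$F(\sigma)=\mathbb E\big[F(UU^\top)\det(I-\sigma\,\overline{UU^\top})^{-\nu}\big].$$

**(F2)** ([4, Section 3].) Let $Z$ be a complex symmetric $d_0\times d_0$ matrix with density proportional to $e^{-\|Z\|_F^2}$. The homogeneous polynomials of degree $j$ split into subspaces indexed by partitions $\lambda$ of $j$ with at most $d_0$ parts. These subspaces are orthogonal under the laws of both $Z$ and $UU^\top$. On the subspace indexed by $\lambda$,
$$\mathbb E|f(Z)|^2=\mathbb E|f(UU^\top)|^2\prod_i\prod_{s=0}^{\lambda_i-1}\Big(\nu-\frac{i-1}2+s\Big).$$

**(F3)** ([14, Theorem 15 and Corollary 17].) The group $U(d_0)$ with the Frobenius metric satisfies a logarithmic Sobolev inequality with constant $6/d_0$. A 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-d_0x^2/12}$. By [1, Theorem 2.1], every Lipschitz $f$ also satisfies
$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{6|\nabla f|^2/d_0}.$$

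### C.2 Proof of Lemma A.1

Choose $s\in(0,1)$ with $\{\omega(a,R)-s\}/(1-s)=\omega'$, and let $\Gamma=\{\mathfrak u=s\}$. The harmonic measure at $1$ of the ring $\{s<\mathfrak u<1\}$ gives mass $\omega'$ to the circle. Write its part on $\Gamma$ as $(1-\omega')\mu$, where $\mu$ is a probability measure. Subharmonicity of $\log|f_i|$ and Jensen's inequality give
$$|f_i(1)|^{b/(1-\omega')}\le\sup_{|z|=R}\|f(z)\|_\infty^{b\omega'/(1-\omega')}\int_\Gamma|f_i|^b\,d\mu.$$
Sum over $i$. ∎

### C.3 Proof of Lemma A.2

A signed measure $\mu=\sum_i\mu_i\delta_{z_i}$ on $[0,a']$ with $\sum|\mu_i|\le1$ gives $A=\mathrm{diag}(z_i)$, $u_i=|\mu_i|^{1/2}$ and $v_i=\mathrm{sgn}(\mu_i)u_i$. Then $u^\top A^lv=\int x^ld\mu$ and $h=\int(1-x)^{-1}d\mu$.

For (b), take a normalized divided difference of order $l_0$ at fixed nodes. It annihilates polynomials of lower degree and is positive on $(1-x)^{-1}$.

For (a), we use moment duality as in [11] and bound the dual by complex analysis, as in [13, 15]. Let $K=\lceil\log(1/q)/\log R\rceil$. The constraints with $l>K$ hold automatically. Maximize $h$ under the remaining ones. By compactness and Carathéodory's theorem, a maximizer with at most $K+3$ atoms exists. By the minimax theorem, the maximum equals
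$$\inf_{f(x)=\sum_{l\le K}f_lx^l}\Big\{\sup_{[0,a']}\Big|\frac1{1-x}-f(x)\Big|+q\sum_l|f_l|R^l\Big\}.$$
Let $s$ be the value of the braces at some $f$, and put $\omega'=\omega(a',R)$. The polynomial $1-(1-z)f(z)$ equals $1$ at $z=1$. Its modulus is at most $s$ on $[0,a']$ and at most $1+(1+R)s/q$ on $|z|=R$. The two-constants theorem [16, Theorem 4.3.7] gives
$$1\le s^{1-\omega'}\{1+(1+R)s/q\}^{\omega'}\le(2+R)\max(s^{1-\omega'},\,sq^{-\omega'}).$$
Hence $s\ge cq^{\omega'}$. ∎

### C.4 Proof of Lemma A.3

The argument is a form of the classical Laplace transform isometry on symmetric cones [5]. Put
$$e_\sigma=\det(I-\sigma)^{-\nu}e^{-\mathrm{tr}(T_\sigma W_0)/2},\qquad k_\sigma(\tau)=\det(I-\sigma\tau)^{-\nu}.$$
The identity $(I-\sigma)(I+T_\sigma+T_{\sigma'})(I-\sigma')=I-\sigma\sigma'$ gives $\mathbb Ee_\sigma e_{\sigma'}=\det(I-\sigma\sigma')^{-\nu}$.

Apply (F1) at $\sigma\oplus0$ to a function of the leading block. This gives $F(\sigma)=\mathbb E[F(\tau)\overline{k_\sigma(\tau)}]$. Taking $F=k_{\sigma'}$ shows that the families $(k_\sigma)$ and $(e_\sigma)$ have the same inner products. Therefore
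$$\Big|\sum_ic_iF(\sigma_i)\Big|^2\le\mathbb E|F(\tau)|^2\ \mathbb E\Big|\sum_ic_ie_{\sigma_i}\Big|^2.$$
The Riesz theorem provides $f$ with the stated norm bound and $\mathbb E[f(W_0)e_\sigma]=F(\sigma)$. ∎

### C.5 Proof of Lemma A.4

Let $x,y\in\mathbb C^N$ be independent standard complex Gaussian vectors. For a fixed matrix $B$, we have $\mathbb E|x^\top By|^{2k}\ge(k!)^2\|B\|^{2k}$. In degree $j=kl$, the product in (F2) is at least $\{(d_0-kl)/2\}^{kl}$. So
$$(k!)^2\,\mathbb E\|\tau^l\|^{2k}\le(d_0-kl)^{-kl}\,\mathbb E|x^\top Z_0^ly|^{2k},$$
where $Z_0$ is the leading $N\times N$ block of $\sqrt2Z$. Its entries satisfy $\mathbb E(Z_0)_{ij}\overline{(Z_0)_{i'j'}}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$.

By Wick's formula, the last expectation is a sum over pairings of unconjugated with conjugated factors, with two orientations for each pair of matrices. A pairing contributes $N$ for each closed cycle of indices.

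Pair the unconjugated factors from left to right, one copy of $x^\top Z_0^ly$ at a time. The right index of the current factor is shared with a factor not yet paired, so its cycle cannot close at this step. The left index ends a path with a unique other end, so at most one choice closes its cycle. Thus the total weight of the choices is at most $k$ for each $x$, $N+2kl$ for each $Z_0$, and $N+k$ for each $y$. The sum is at most $k^k(N+2kl)^{kl}(N+k)^k$. Now $k!\ge(k/e)^k$ gives (A.1).

If $d_0\ge2N$, taking $k=N$ and $l=1$ gives $\mathbb E\|\tau\|\le C\sqrt{N/d_0}$. Otherwise this bound is trivial. By (F2), $\mathbb E\|\tau\|_F^2=N(N+1)/(d_0+1)$. The map $U\mapsto\tau$ is 2-Lipschitz, so (F3) gives both tail bounds. ∎

### C.6 Proof of Lemma A.5

The bound on $\Upsilon$ follows from $\|H(\tau)\|\le C\|\tau\|\le C$, $\chi+m\eta^2\le2m$ and $Nm\eta^2\le\theta d$.

Ignore the common scale factor. Let $Y\in\mathbb R^{N\times m}$ and $\Xi\in\mathbb R^{N\times mL}$ collect the blocks $y$ and $\xi$. The Gram matrix of the last $d-m$ coordinates is $W=\Xi\Xi^\top+W_0$, with $W_0$ independent of $(Y,\Xi)$. Because of the Haar rotation, the law of the data given $(Y,W)$ is the same under $\mathbb P_0$ and $\mathbb P_1$. So is the law of $Y$. It remains to compare the laws of $W$ given $Y$.

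**Step (i): Laplace transforms.** Let $\Pi$ be the coordinate projection of $\mathbb R^N$ onto sample 2. Fix $P$ and diagonalize it. Then $\Xi$ splits into $m$ conditionally independent Gaussian vectors in $\mathbb R^N\otimes\mathbb R^L$. The one attached to a unit eigenvector $e$, with eigenvalue $s=\pm1$, has mean $\mu=\beta\,Ye\otimes u$ and covariance $I-\mathcal A$, where
$$\mathcal A=I\otimes A+s\eta\,\Pi\otimes vv^\top.$$
Write $\hat\sigma=\sigma\otimes I$. This vector contributes to $\mathbb E[e^{-\mathrm{tr}(T_\sigma W)/2}\mid Y,P]$ the factor
$$\det(I-\hat\sigma)^{1/2}\det(I-\hat\sigma\mathcal A)^{-1/2}\exp\{-\tfrac12\mu^\top(I-\hat\sigma\mathcal A)^{-1}\hat\sigma\mu\}.$$
Put $G=\sum_{l\ge0}(v^\top A^lv)\sigma^{l+1}$ and $H=H(\sigma)$. By the Woodbury identity, the ratio of this factor to its value at $\eta=0$ is
$$\det(I-s\eta G\Pi)^{-1/2}\exp\{-\tfrac12\beta^2s\eta\,(Ye)^\top H\Pi(I-s\eta G\Pi)^{-1}H\,Ye\}.$$
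Each sign occurs $m/2$ times. Let $J=I-\eta^2(G\Pi)^2$, and define the symmetric matrices
$$K_1=\beta^2\eta\,H\Pi J^{-1}H,\qquad K_2=\beta^2\eta^2\,H\Pi G\Pi J^{-1}H.$$
The product of the $m$ ratios is
$$F_P(\sigma)=(\det J)^{-m/4}\exp\{-\tfrac12\mathrm{tr}(PY^\top K_1Y)-\tfrac12\mathrm{tr}(Y^\top K_2Y)\}.$$
For small $\theta$, this extends holomorphically to a neighborhood of $\mathcal D$, with $\log J$ defined by its power series. On $\mathcal D$ we have $\|K_1\|\le C\eta\|H\|^2$ and $\|K_2\|\le C\eta^2\|H\|^2$.

Put $F=\mathbb E_PF_P$. For fixed $Y$, apply Lemma A.3 to $F-1$ to obtain $f$. Reweighting the null law of $(\Xi,W_0)$ by $1+f(W_0)$ multiplies the Laplace transform of $W$ by $F$. By uniqueness of Laplace transforms, the resulting measure for $W$ is its alternative law. Phase invariance gives $\mathbb E_\tau F(\tau)=F(0)=1$. Hence
$$4\,\mathrm{TV}^2\le\mathbb E|F(\tau)-1|^2=\mathbb E\big[F_P(\tau)\overline{F_{P'}(\tau)}\big]-1. \tag{C.1}$$

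**Step (ii): integration over $Y$.** Put
$$\mathcal K=P\otimes K_1+P'\otimes\overline K_1+I\otimes(K_2+\overline K_2).$$
For small $\theta$, $\|\mathcal K\|\le1/2$. All integrals then converge absolutely, and
$$\mathbb E_Y\big[F_P\overline{F_{P'}}\big]=|\det J|^{-m/2}\exp\{-\tfrac12\mathrm{tr}\log(I+\mathcal K)\}.$$
Let $\mathcal R=mN\eta^4\|H\|^4$. Odd products of $P,P'$ have trace zero, so
$$\mathrm{tr}\,\mathcal K=2m\,\mathrm{Re}\,\mathrm{tr}K_2,\qquad \mathrm{tr}\,\mathcal K^2=2m\,\mathrm{Re}\,\mathrm{tr}K_1^2+4\chi\|K_1\|_F^2+O(\mathcal R),\qquad \mathrm{tr}\,\mathcal K^3=O(\mathcal R).$$
The higher terms of the logarithm total $O(mN\|\mathcal K\|^4)=O(\mathcal R)$. Also $\|K_1\|_F^2\le CN\eta^2\|H\|^4$. Therefore
$$\big|\mathbb E_Y\big[F_P\overline{F_{P'}}\big]\big|\le e^{\Lambda(\tau)+C\Upsilon},\qquad \Lambda=m\,\mathrm{Re}\,\mathrm{tr}\big(-\tfrac12\log J-K_2+\tfrac12K_1^2\big). \tag{C.2}$$

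**Step (iii): the term $\Lambda$.** Expand $\Lambda=m\eta^2\,\mathrm{Re}\sum_{\mathsf w}c_{\mathsf w}\mathrm{tr}\,\mathsf w(\tau,\Pi)$ over words $\mathsf w$. Every word has degree at least two in $\tau$. The coefficients of $G$ and $H$ are at most $a'^{\,l}$ in modulus, so $\sum|c_{\mathsf w}|\deg\mathsf w\le C$.

Phase invariance gives $\mathbb E\Lambda=0$. Differentiating a word leaves at least one factor $\tau$, so as a function of $U$,
$$|\nabla\Lambda|\le Cm\eta^2\|\tau\|_F\le C\theta\gamma_N\|\tau\|_F.$$
By (F3), Lemma A.4 and $d_0\ge d/2$, for small $\theta$,
$$\mathbb Ee^{2\Lambda}\le\mathbb E\exp\big(C\theta^2d_0\|\tau\|_F^2/N^2\big)\le e^{C\theta^2}.$$
Combine this with (C.1) and (C.2) by the Cauchy–Schwarz inequality. ∎

### C.7 Proof of Lemma A.6

For $k\in I_g$ put $E_k=x_kx_k^\top-\Sigma_g$, and let $\bar E_g$ be the average over $I_g$. Then $\widehat F-\|D\|_F^2$ is the sum of $2\,\mathrm{tr}\{D(\bar E_2-\bar E_1)\}$ and $O(N^2)$ uncorrelated terms $\mathrm{tr}(E_kE_{k'})$, $k<k'$, with coefficients $O(N^{-2})$.

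For symmetric $B$, $\mathrm{Var}\,\mathrm{tr}(BE_k)\le2\|B\|_F^2$. Also $\mathbb E\|E_k\|_F^2\le2d^2$. So
$$\mathrm{Var}\,\widehat F\le C(\|D\|_F^2/N+\gamma_N^2),$$
and Chebyshev's inequality applies. ∎

### C.8 Proof of Lemma A.7

**Step (i): expansion.** The weights $\pi_w$ describe the following experiment. Draw independent sample labels with probabilities $(1-w,w)$, and then draw distinct indices uniformly within the samples.

Substitute $I-x_kx_k^\top=(I-\Sigma_g)-E_k$ and expand. Labels at positions without a factor $E_k$ are independent of the indices at the other positions, so each such position averages to $B_w$. With $\mathsf R=(z-B_w)^{-1}$, this gives
$$\widehat B_{w,l}-B_w^l=\sum_{j=1}^l\frac{(-1)^j}{2\pi i}\oint_{|z|=R}z^l\,V_j(z)\,dz,\qquad V_j=\sum_{k_1,\dots,k_j\ \mathrm{distinct}}\pi_w(k)\,\mathsf RE_{k_1}\mathsf R\cdots E_{k_j}\mathsf R.$$
We claim that, for each fixed integer $b\ge1$, every entry $V$ of $V_j(z)$ satisfies
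$$\mathbb E|V|^{2b}\le C_bN^{-b}(\log N)^{4b},\qquad j\le\log^2N,\ |z|=R. \tag{C.3}$$
The lemma then follows from Minkowski's and Markov's inequalities with $b$ large, and a union bound over $O(N^2\log^2N)$ entries.

**Step (ii): two bounds.** Uniformly for $j\le\log^2N$, we have $\pi_w(k)\le(\lambda_N/N)^j$ with $\lambda_N\to1$.

For $x\in[0,a]$ and $|z|=R$, we have $(1-x)/|z-x|\le1/R$. Also $\|\Sigma_g-(I-B_w)\|_F\le\|D\|_F$. Fix $\varrho\in(\gamma/R^2,1)$. For large $N$ and all $g,g'$,
$$\|\Sigma_g^{1/2}\mathsf R\,\Sigma_{g'}^{1/2}\|_F^2\le d/R^2+C\sqrt d\,\|D\|_F\le\varrho N. \tag{C.4}$$

**Step (iii): the weight of a pairing.** Expand $\mathbb E|V|^{2b}$ by Wick's formula. There are $2b$ chains and $n=2bj$ factors $E_k$, each with a left and a right slot. Join the two slots of a factor by an $E$-edge. Join adjacent slots of consecutive factors by an $\mathsf R$-edge. There are $n-2b$ edges of the second type.

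The factors are centered and the indices within a chain are distinct. So a contributing pairing joins only slots of different chains. Together with the $E$-edges, the pairing forms $c_1$ cycles, and the sample index is constant on each. Together with the $\mathsf R$-edges, it forms $c_2$ cycles and $2b$ open paths. Every cycle contains at least two edges of its type.

Call an edge good if it lies in a cycle with exactly two edges of its type. Let $e_1$ and $e_2$ count the other $E$-edges and $\mathsf R$-edges. Then
$$c_1\le n/2-e_1/6,\qquad c_2\le n/2-b-e_2/6.$$
By (C.4), a cycle with $s$ edges of type $\mathsf R$ contributes a trace of modulus at most $\varrho NC^{s-2}$. A path with $s$ such edges contributes at most $C^{s+2}$. Since $\lambda_N^2\varrho\le1$ for large $N$, the pairing contributes at most
$$(\lambda_N/N)^n\,N^{c_1}(\varrho N)^{c_2}\,C^{e_2+4b}\le C_bN^{-b}(CN^{-1/6})^{e_1+e_2}.$$

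**Step (iv): the number of pairings.** Fix $e=e_1+e_2$. The edges that are not good can be chosen in at most $(2n)^e$ ways. Deleting them cuts the chains into $2b+e$ segments. A pairing maps a good edge to an edge of the same type, and each slot meets at most one edge of each type. So the partner of one slot determines the pairing on its whole segment.

There are therefore at most $(2n)^{2b+2e}$ such pairings, and
$$\mathbb E|V|^{2b}\le C_bN^{-b}n^{2b}\sum_{e\ge0}(Cn^2N^{-1/6})^e.$$
Since $n\le2b\log^2N$, this proves (C.3). ∎
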